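# Contextual Task Modeling: Fitting Nonlinear Transfer with Linearly Many Training Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training runs are needed to predict the outcome of combining a target task with a subset of $k$ source tasks. Task modeling fits a linear surrogate from nearly linearly many runs, but it is only guaranteed to approach the best linear fit. We prove that linearly many runs suffice to compete with nonlinear surrogates of unbounded size. For every training procedure and every subset size $\alpha\le k/2$, a polynomial-time algorithm uses $k\cdot\mathrm{poly}(B/\varepsilon)$ runs and comes within $\varepsilon$ of the squared error of the best two-layer network of Barron norm $B$, whatever its width. We then show that every surrogate that merely respects some ranking of the tasks is close to one of Barron norm $\alpha^{o(1)}$. Hence, at any fixed accuracy, $k\alpha^{o(1)}$ runs suffice to compete with all averages of such surrogates, involving any number of unknown rankings. The training subsets are chosen in advance and each is uniformly distributed, but they are correlated. The dependence on $k$ is optimal. Achieving the first guarantee with independent subsets would solve learning parity with noise.

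## 1 Introduction

How much of the interaction among $k$ source tasks can be learned from about $k$ training runs? Sources may reinforce, duplicate or cancel one another, so the effect of a set of sources need not be the sum of their separate effects. Each measurement of that effect requires training a model.

Early methods average first-order task affinities [8, 20]. Task modeling [1, 17], inspired by datamodels [14], trains on random subsets of size $\alpha$ and regresses the target loss on the subset indicator. Its sample complexity bound is $O(k\alpha^4\log^2k)$. This bound concerns convergence to the best linear surrogate, which can explain very little when sources cancel. Adding all interactions of order $r$ introduces about $k^r$ coefficients, and [17] sets aside even the quadratic case as too expensive. Whether more elaborate sampling would help is left open in [1, Appendix C.1].

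In this work, we show that interactions of every order can be fitted within a linear budget. Our method, *contextual task modeling*, splits the sources into random groups. It fits linear task models for one group while the selection from the other groups is frozen. It then searches among products of these linear models, using a number of runs that does not depend on $k$.

**Results.** Our upper bounds assume only that the outcome of a run is bounded. They apply to any architecture, optimizer and performance metric.

First, $k\cdot\mathrm{poly}(B/\varepsilon)$ runs and polynomial time suffice to match every surrogate of Barron norm at most $B$, up to error $\varepsilon$ (Theorem 2.1). The number of runs depends neither on $\alpha$ nor on the number of hidden units.

Second, call a surrogate *rankable* if the tasks can be ordered so that swapping in an earlier task never raises the predicted loss. This condition imposes no smoothness or parametric form. We prove that every rankable surrogate is close to one of Barron norm $\exp(\tilde O(\sqrt{\log\alpha}))$ (Theorem 2.2). Consequently, $k\alpha^{o(1)}$ runs suffice to match every average of rankable surrogates (Theorem 2.3). For example, each validation example may rank the sources in its own way.

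Third, $\Omega(k/\varepsilon)$ runs are necessary, even with adaptive sampling. Under a standard hardness assumption, no polynomial-time algorithm achieves the first guarantee from independent uniform subsets (Section 3.2).

**Summary.** The linear budget of task modeling is enough for nonparametric models of transfer, provided that the sampled subsets are suitably correlated. Section 2 gives the method and the main theorems. Section 3 gives examples and lower bounds, and Section 4 concludes. The proofs are in Appendix A.

### 1.1 Related work

*Surrogate Models:* Kernel surrogates [22] and tensor network datamodels [13] have been proposed to capture nonadditive effects. We are not aware of an earlier bound, linear in $k$, for efficiently competing with the classes considered here.

*Learning with Queries:* The closest guarantee is due to Diakonikolas et al. [7]. Under the Gaussian distribution, they agnostically learn regular functions of $r$ linear forms with complexity $O(r)^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(k)$. We borrow their use of gradient outer products. Our first bound concerns subsets, is polynomial in $1/\varepsilon$, and allows unboundedly many linear forms. Gopalan, Klivans and Meka [11] learn functions of a few halfspaces from queries in the realizable case. Pairs of queries with a common suffix go back to [10, 16].

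*Tensor Networks:* The left-to-right truncation in our algorithm is the sweep used for tensor trains [18] and quantum state tomography [6]. Bakshi et al. [2] use such a sweep for improper agnostic learning of matrix product states, at a cost polynomial in the number of sites. Our additional step reduces the number of sites from $k$ to $\mathrm{poly}(B/\varepsilon)$ using linearly many runs.

*Order Constraints:* Rankable indicator functions correspond to shifted set families [9] and to regular Boolean functions. Pananjady and Samworth [19] study isotonic tensors with unknown orderings, observing every entry with noise. The proof of Theorem 2.2 combines the influence method for monotone functions [5, 12] with the dyadic quantile construction of [15].

## 2 Methodology

We first give an algorithm that competes with two-layer networks. We then show that the same algorithm competes with surrogates defined only through rankings.

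### 2.1 Preliminaries

**Problem setup.** Fix $1\le\alpha\le k/2$ and let $p=\alpha/k$. A *run* on a set $S\subseteq\{1,\dots,k\}$ of size $\alpha$ returns an outcome $Y\in[0,1]$ with mean $f(S)$. Outcomes are independent given the subsets. For instance, $Y$ may be a validation loss or the indicator of negative transfer. The function $f$ is arbitrary. As in [1], the error of a surrogate $g$ is

$$\|f-g\|^2=\mathbb E_S\,|f(S)-g(S)|^2,$$

where $S$ is uniform among subsets of size $\alpha$.

*Two-layer surrogates:* For $a\in\mathbb R^k$, let

$$\psi_a(S)=\exp\Big(\mathrm i\sum_{j\in S}a_j\Big),\qquad \omega(a)=\sqrt p\,\|a\|.$$

The scaling is natural because $\sum_{j\in S}a_j$ has variance at most $\omega(a)^2$. Following Barron [3], define

$$\|g\|_{\mathcal B}=\inf\Big\{\int(1+\omega(a))\,d|\lambda|(a)\ :\ g=\int\psi_a\,d\lambda(a)\Big\},\tag{1}$$

where $\lambda$ ranges over complex measures. We call the integral being minimized the *cost* of $\lambda$. Since $\psi_a\psi_b=\psi_{a+b}$, we have $\|gg'\|_{\mathcal B}\le\|g\|_{\mathcal B}\|g'\|_{\mathcal B}$.

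*Rankable surrogates:* A function $g$ with values in $[0,1]$ is *rankable* if there is an ordering of the tasks such that

$$g(T\cup\{i\})\le g(T\cup\{j\})$$

whenever $i$ precedes $j$, $|T|=\alpha-1$ and $i,j\notin T$. Let $\mathcal R_V$ be the set of finite sums $\sum_lc_lg_l$ with $\sum_l|c_l|\le V$, where each $g_l$ is rankable under its own ordering.

**Notations.** We use $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2$ norm of a function. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants. Let $L=\log_2(2\alpha)$. Running times count arithmetic operations.

### 2.2 Efficiently modeling nonlinear transfer

We describe the method for subsets $x\in\{0,1\}^k$ with independent Bernoulli($p$) coordinates. Appendix A.1 converts it to subsets of size exactly $\alpha$. Let $\chi_i=(x_i-p)/\sqrt{p(1-p)}$. The method has two stages:

i) **Fit task models in context.** Split the tasks into $m$ random groups. For each group, fit several linear task models, each with the coordinates outside the group held fixed.

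ii) **Combine the groups.** Multiply in the linear models of one group at a time. After each multiplication, keep only the products that best predict the outcome when the remaining coordinates are held fixed.

---

**Algorithm 1: Contextual task modeling**

**Input:** Runs with outcomes in $[0,1]$ and mean $F(x)$.

**Require:** A number of groups $m$. Set $R=m^3$.

**Output:** A surrogate $H$.

1. Assign each task independently and uniformly to one of the groups $K_1,\dots,K_m$.
2. For each $j$, repeat the following $R$ times.
   - Draw a *context* $z$, consisting of the coordinates outside $K_j$.
   - Make $R|K_j|$ runs with this context and fresh coordinates in $K_j$. Let $\hat\theta$ be the average of $Y\cdot(\chi_i)_{i\in K_j}$.

   Let $\mathcal E_j$ be the span of the constant function and the $R$ functions $\sum_i\hat\theta_i\chi_i$.
3. Let $\mathcal U_0$ be the constants. For $j=1,\dots,m$:
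   - Let $w$ be a vector of orthonormal basis functions of $\mathcal W_j=\mathcal U_{j-1}\otimes\mathcal E_j$.
   - Make $R^6$ independent pairs of runs at points $(x,z)$ and $(x',z)$. Here $x,x'$ are independent draws on $K_1\cup\dots\cup K_j$, and $z$ is a draw on the remaining groups.
   - Let $\hat M$ be the symmetric part of the average of $YY'w(x)w(x')^\top$.
   - Let $\mathcal U_j$ be the span of $v^\top w$ over the top $R$ eigenvectors $v$ of $\hat M$. If $\dim\mathcal W_j\le R$, keep all of $\mathcal W_j$.
4. Let $w$ be a vector of orthonormal basis functions of $\mathcal U_m$. Average $Yw(x)$ over $R^2$ independent runs to get $\hat c$. Return $H=\hat c^\top w$.

---

*Theory.* The algorithm never searches for the hidden units of a network. Nevertheless, it competes with every network of bounded norm.

**Theorem 2.1.** *Let $B\ge1$ and $0<\varepsilon\le1/2$. There is an algorithm that, for every $f$, makes at most $k(B/\varepsilon)^C$ runs on subsets of size $\alpha$, takes time polynomial in $k$ and $B/\varepsilon$, and returns a surrogate $\hat f$ with*

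$$\mathbb E\,\|f-\hat f\|^2\le\inf_{\|g\|_{\mathcal B}\le B}\|f-g\|^2+\varepsilon.\tag{2}$$

*All subsets are chosen before any outcome is seen, and each is uniformly distributed.*

The proof, in Appendix A.1, uses two properties of $\psi_a$. It is a product over the groups, and it is nearly affine within each group. Thus every truncation removes from $\psi_a$ a single product of two functions. The algorithm only discards directions in which all such products have small correlation with the outcome.

### 2.3 Modeling transfer through task rankings

A rankable function can be very complicated. Fix a value of the sum of the ranks in $S$, set $g=0$ below that value, and set $g=1$ above it. Then $g$ is rankable however it is defined on the level itself. For a suitable level, this leaves at least $\binom k\alpha/(k\alpha)$ free values.

*Theory.* Despite this freedom, rankable functions are close to networks of small norm.

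**Theorem 2.2.** *For every rankable $g$ and every $0<\varepsilon\le1/2$, there is a function $g'$ with*

$$\|g-g'\|^2\lesssim\varepsilon\qquad\text{and}\qquad\|g'\|_{\mathcal B}\le\exp\Big(\frac{C\sqrt L}{\varepsilon}\log\frac L\varepsilon\Big).$$

Both bounds are preserved under averaging, so the number of rankings plays no role in the next result.

**Theorem 2.3.** *Let $V\ge1$ and $0<\varepsilon\le1/2$. There is an algorithm that, for every $f$, makes at most*

$$n=k\cdot\exp\Big(\frac{CV^2\sqrt L}{\varepsilon^2}\log\frac{LV}{\varepsilon}\Big)$$

*runs, takes time polynomial in $n$, and returns $\hat f$ with*

$$\mathbb E\,\|f-\hat f\|^2\le\inf_{g\in\mathcal R_V}\|f-g\|^2+\varepsilon.$$

*For fixed $V$ and $\varepsilon$, we have $n=k\alpha^{o(1)}$ as $\alpha\to\infty$.*

To prove Theorem 2.2, we generate $S$ by repeatedly bisecting the ranked list of tasks. The coefficients of the linear task model of $g$ bound the influence of each bisection. These influences sum to $O(\sqrt L)$, and only $\mathrm{poly}(L/\varepsilon)$ of the bisections matter. The details are in Appendix A.2.

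## 3 Examples and Lower Bounds

This section addresses three questions: (i) Which surrogates and learners do the theorems cover? (ii) Can fewer runs suffice? (iii) Are correlated subsets needed?

### 3.1 Examples

**Linear, neural and kernel surrogates.** Every function $\phi(\sum_{j\in S}a_j)$ with monotone $\phi:\mathbb R\to[0,1]$ is rankable. Hence $\mathcal R_1$ contains every linear task model clipped to $[0,1]$, and clipping never increases the error. The class $\mathcal R_V$ contains all two-layer sigmoid or threshold networks whose outer weights have $\ell_1$ norm at most $V$. Their inner weights are unrestricted. The same holds for expansions in the kernel $\exp(-\gamma|S\triangle S'|)$ of [22], which is monotone in $|S\cap S'|$.

**Task embeddings.** Let $g(S)=\phi(X_1,\dots,X_r)$, where $\phi:\mathbb R^r\to[0,1]$ is 1-Lipschitz and $X_l=\sum_{j\in S}a_{l,j}$. Suppose each $a_l$ sums to zero and has $\omega(a_l)\le1$. This allows cancellation among sources. Cut $\phi$ off outside $[-T,T]^r$, with $T=2\sqrt r/\varepsilon$, and convolve it with a Gaussian of coordinate variance $\eta^2=\varepsilon^2/r$. By Chebyshev's inequality, $g$ changes by $O(\varepsilon)$ in norm. The new Fourier transform is bounded by $(2T)^re^{-\eta^2\|t\|^2/2}$, so the Barron norm is $(r/\varepsilon)^{O(r)}$. Thus $k(r/\varepsilon)^{O(r)}$ runs suffice to compete with all such $g$.

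**Weak supervision.** Suppose the sources are labeling functions for a binary task, combined by majority vote. They may abstain and may be arbitrarily dependent. The error on one validation example is rankable: order the sources as correct, abstaining, then wrong. The validation error therefore lies in $\mathcal R_1$, and the infimum in Theorem 2.3 is zero. The signed gap between the positive prediction rates of two groups lies in $\mathcal R_2$.

**Nearest neighbors.** Suppose each source is one point with a binary label, and the learner takes a vote among a fixed number of nearest neighbors. For a given validation example, list the correctly labeled points from nearest to farthest, followed by the others from farthest to nearest. Swapping in an earlier point never lowers the number of correct neighbors. Again the validation error lies in $\mathcal R_1$.

### 3.2 Lower bounds

*Can fewer runs suffice?* The linear dependence on $k$ cannot be improved.

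**Proposition 3.1.** *Let $k\ge C$ and $\varepsilon\le10^{-5}$. Any algorithm, adaptive or not, that achieves $\mathbb E\|f-\hat f\|^2\le\varepsilon$ for all $f$ with $\|f\|_{\mathcal B}\le1$ needs at least $ck/\varepsilon$ runs. The same holds for the class of rankable $f$.*

*Are correlated subsets needed?* Learning parity with noise is widely conjectured to require superpolynomial time; see [4]. Under this conjecture, independent sampling cannot deliver Theorem 2.1.

**Proposition 3.2.** *Suppose (2) can be achieved in time polynomial in $k$ and $B/\varepsilon$ from independent uniform subsets. Then parities can be learned in polynomial time from uniform examples with noise rate $1/4$.*

Both propositions are proved in Appendix A.3.

## 4 Conclusion

Linear task models fitted in random contexts contain enough information to compete with nonlinear models of transfer. They can be combined in polynomial time, with a total number of runs that is linear in $k$ for networks of bounded Barron norm and nearly linear for mixtures of rankings.

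The guarantees concern average prediction error, so they do not certify that the best subset has been found. The exponents of $B/\varepsilon$ in our analysis are large, and we have not tested the method empirically.

# A Proofs

**Notations:** We write $\|\cdot\|_F$ for the Frobenius norm and $\Phi$ for the standard normal distribution function.

Every hypergeometric variable is distributed as a sum of independent Bernoulli variables [21]. It therefore obeys the Chernoff and Bernstein inequalities. If its variance is $v$, its fourth central moment is at most $v+3v^2$. By the Berry–Esseen theorem, its standardized distribution function is uniformly within $C/\sqrt v$ of $\Phi$.

## A.1 Proof of Theorem 2.1

The first three lemmas concern the Bernoulli($p$) distribution on $\{0,1\}^k$, with $\psi_a(x)=e^{\mathrm i a^\top x}$. Let $\mathcal A_j$ be the space of affine functions of the coordinates in $K_j$, so that $\mathcal E_j\subseteq\mathcal A_j$. Let $P_0$ be the orthogonal projection onto $\mathcal A_1\otimes\dots\otimes\mathcal A_m$. All projections are extended linearly to complex functions.

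**Lemma A.1.** *Over the random grouping, $\mathbb E\|\psi_a-P_0\psi_a\|\le\omega(a)\,m^{-1/4}$.*

*Proof.* Expand $\psi_a$ in the orthonormal basis $\prod_{i\in T}\chi_i$. Its squared coefficients form a probability distribution on sets $T$. Under this distribution, each $i$ belongs to $T$ independently, with probability

$$p(1-p)|e^{\mathrm ia_i}-1|^2\le pa_i^2.$$

The quantity $\|\psi_a-P_0\psi_a\|^2$ is the probability that $T$ has two elements in one group. By a union bound over pairs, its expectation is at most $\omega(a)^4/m$. It is also at most 1. Hence the expected norm is at most $\min\{1,\omega(a)^2/\sqrt m\}\le\omega(a)m^{-1/4}$. □

Next we bound what Steps 2 and 3 discard. Define

$$\sigma_j^2=\max_{\varphi}\ \mathbb E_z\big|\mathbb E[F\varphi\mid z]\big|^2,$$

where $\varphi\in\mathcal A_j$ is orthogonal to $\mathcal E_j$, $\|\varphi\|\le1$, and $z$ consists of the coordinates outside $K_j$. Define $\tau_j^2$ in the same way, with $\varphi\in\mathcal W_j$ orthogonal to $\mathcal U_j$ and with $z$ consisting of the coordinates in $K_{j+1},\dots,K_m$. Both are maxima of real symmetric quadratic forms, so allowing complex $\varphi$ does not change them.

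**Lemma A.2.** *We have $\mathbb E\sigma_j^2\le2R^{-1/2}$ and $\mathbb E\tau_j^2\le5/R$.*

*Proof.* Let $\theta(z)=(\mathbb E[F\chi_i\mid z])_{i\in K_j}$. Bessel's inequality gives $\|\theta(z)\|\le1$. Let $M=\mathbb E_z\theta(z)\theta(z)^\top$, and let $\bar M$ be the corresponding average over the sampled contexts $z_1,\dots,z_R$. Then $\mathbb E\|M-\bar M\|_F^2\le1/R$.

Each $Y\chi_i$ has second moment at most 1, so the estimates satisfy $\mathbb E\|\hat\theta^{(s)}-\theta(z_s)\|^2\le1/R$. An admissible $\varphi$ equals $\sum_iv_i\chi_i$, where $\|v\|\le1$ and $v$ is orthogonal to every $\hat\theta^{(s)}$. For every such $v$,

$$v^\top Mv\le\|M-\bar M\|_F+\frac1R\sum_{s=1}^R\|\theta(z_s)-\hat\theta^{(s)}\|^2.$$

Taking expectations proves the first claim.

For the second, condition on $\mathcal W_j$, which has dimension at most $R(R+1)\le2R^2$. Let $b(z)=\mathbb E[Fw\mid z]$, and now let $M=\mathbb E_zb(z)b(z)^\top$. By Bessel's inequality, $M$ has trace at most 1. Its $(R+1)$-th largest eigenvalue is therefore at most $1/R$.

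The matrix $YY'w(x)w(x')^\top$ has mean $M$. Each of its entries has second moment at most 1, because $x$ and $x'$ are independent. Thus $\mathbb E\|\hat M-M\|_F^2\le4R^4/R^6$. Weyl's inequality gives

$$\tau_j^2\le1/R+2\|\hat M-M\|_F,$$

whose expectation is at most $5/R$. □

**Lemma A.3.** *Let $G=\int\psi_a\,d\lambda$ on $\{0,1\}^k$, where $\lambda$ has cost at most $B'$ and $B'\ge1$. The output of Algorithm 1 satisfies*

$$\mathbb E\|F-H\|^2\le\|F-G\|^2+7B'm^{-1/4}.$$

*Proof.* For $1\le j\le m$, let $P_j$ and $P_{m+j}$ be the projections onto

$$\mathcal E_1\otimes\dots\otimes\mathcal E_j\otimes\mathcal A_{j+1}\otimes\dots\otimes\mathcal A_m
\qquad\text{and}\qquad
\mathcal U_j\otimes\mathcal E_{j+1}\otimes\dots\otimes\mathcal E_m,$$

respectively. The ranges of $P_0,\dots,P_{2m}$ are nested, and $P=P_{2m}$ projects onto $\mathcal U_m$. Hence the functions $\delta_l=(P_{l-1}-P_l)\psi_a$ are orthogonal, and $\sum_l\|\delta_l\|^2\le1$.

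Since $\psi_a$ is a product over the groups, $\delta_j=\varphi\cdot\varphi'$, where $\varphi\in\mathcal A_j$ is orthogonal to $\mathcal E_j$ and $\varphi'$ depends only on the other groups. Cauchy–Schwarz over those groups gives $|\langle F,\delta_j\rangle|\le\sigma_j\|\delta_j\|$.

Likewise, $\delta_{m+j}$ is the product of a function in $\mathcal W_j$ orthogonal to $\mathcal U_j$ and a function of the later groups. So $|\langle F,\delta_{m+j}\rangle|\le\tau_j\|\delta_{m+j}\|$. Summing these bounds,

$$|\langle F-PF,\psi_a\rangle|=|\langle F,\psi_a-P\psi_a\rangle|\le\|\psi_a-P_0\psi_a\|+\Big(\sum_{j=1}^m(\sigma_j^2+\tau_j^2)\Big)^{1/2}.$$

With $R=m^3$, Lemma A.2 bounds the expectation of the last sum by $7m^{-1/2}$. Together with Lemma A.1, the right side has expectation at most $3(1+\omega(a))m^{-1/4}$. Integrating against $|\lambda|$ yields

$$\mathbb E|\langle F-PF,G\rangle|\le3B'm^{-1/4}.\tag{3}$$

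Because $F-PF$ is orthogonal to both $PF$ and $H$,

$$\|F-G\|^2\ge\|F-PF\|^2-2|\langle F-PF,G\rangle|,$$

$$\|F-H\|^2=\|F-PF\|^2+\|PF-H\|^2.$$

Step 4 gives unbiased estimates of at most $R$ coefficients, each with variance at most $R^{-2}$. Hence $\mathbb E\|PF-H\|^2\le1/R$. Combining these facts with (3) proves the lemma. □

*Proof of Theorem 2.1.* It suffices to obtain excess error $O(\varepsilon)$ and then rescale $\varepsilon$. Fix $g$ with $\|g\|_{\mathcal B}\le B$. We may assume $\|f-g\|\le1$, since otherwise the zero function is a better comparator.

Choose a representation $\lambda$ of $g$ with cost at most $2B$. Subtracting the mean from $a$ does not increase $\omega(a)$, and on sets of size $\alpha$ it changes $\psi_a$ only by a constant phase. So we may assume $\sum_ja_j=0$ throughout.

*Case 1: $\alpha\ge(B/\varepsilon)^4$.* Given $x$, form $S$ by adding or deleting uniformly random tasks until the size is $\alpha$. A run on $S$ has mean $F(x)=\mathbb E[f(S)\mid x]$. Apply Algorithm 1 with $m=\lceil(B/\varepsilon)^4\rceil$, and let $G=\int\psi_a\,d\lambda$ on $\{0,1\}^k$.

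The sets $x$ and $S$ are nested. Given its size, their difference is a uniform set, and its expected size is at most $\sqrt\alpha$. Since $a$ sums to zero,

$$\mathbb E|\psi_a(x)-\psi_a(S)|^2\le\mathbb E\Big(\sum_{j\in x\triangle S}a_j\Big)^2\le\frac{\sqrt\alpha\,\|a\|^2}{k}=\frac{\omega(a)^2}{\sqrt\alpha}.$$

Thus $G(x)-g(S)$ has $L^2$ norm at most $2B\alpha^{-1/4}\le2\varepsilon$. The residual $f(S)-F(x)$ is orthogonal to all functions of $x$. Therefore Lemma A.3 gives

$$\begin{aligned}\mathbb E(f(S)-H(x))^2&=\mathbb E|f(S)-G(x)|^2+\mathbb E\|F-H\|^2-\|F-G\|^2\\&\le\|f-g\|^2+O(\varepsilon).\end{aligned}$$

To define the output, draw once a size $s\sim\mathrm{Binomial}(k,p)$ and a random ordering of the tasks. Obtain $x(S)$ from $S$ by adding the first $s-\alpha$ missing tasks, or by deleting the first $\alpha-s$ present ones. For uniform $S$, the pair $(x(S),S)$ has the same distribution as $(x,S)$ above. So $\hat f(S)=H(x(S))$ has the required expected error.

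*Case 2: $\alpha<(B/\varepsilon)^4$.* Let $F$ and $G$ equal $f$ and $g$ on sets of size $\alpha$, and zero elsewhere. No training is needed for the other sizes. The identity

$$\mathbf 1\{|x|=\alpha\}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm it(|x|-\alpha)}\,dt\tag{4}$$

gives a representation of $G$ with cost at most $B'=2B(1+\pi\sqrt\alpha)$.

The binomial size $|x|$ has mode $\alpha$ and variance at most $\alpha$, so Chebyshev's inequality gives $\Pr[|x|=\alpha]\ge c/\sqrt\alpha$. Take $m=\lceil(B'\sqrt\alpha/\varepsilon)^4\rceil$, and let $\hat f$ be the restriction of $H$ to sets of size $\alpha$. Dividing the bound of Lemma A.3 by $\Pr[|x|=\alpha]$ gives excess error $O(\varepsilon)$.

In both cases $m\le(B/\varepsilon)^C$, and the number of runs is at most $R^2k+2mR^6+R^2$. The basis functions are evaluated recursively through $m$ matrices of size at most $R\times2R^2$, so the time is polynomial. No query depends on an outcome, and by symmetry each training subset is uniform. □

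## A.2 Proofs of Theorems 2.2 and 2.3

Relabel the tasks so that $g$ is rankable in the order $1,\dots,k$. Define its linear scores by

$$\theta_i=p^{-1/2}\,\mathbb E\big[g(S)(\mathbf 1\{i\in S\}-p)\big].$$

They satisfy

$$\theta_1\le\dots\le\theta_k,\qquad\theta_k-\theta_1\le\sqrt p,\qquad\|\theta\|\le1/2.\tag{5}$$

The first property follows by pairing sets that differ in one swap. The second holds because $\theta_i=\sqrt p\,(\mathbb E[g\mid i\in S]-\mathbb Eg)$. For the third, note that for every $a$,

$$\sqrt p\,a^\top\theta=\operatorname{Cov}\Big(g,\sum_{j\in S}a_j\Big)\le\omega(a)/2.$$

**Sampling by bisection.** Starting from $\{1,\dots,k\}$, split every interval $I$ of length at least two into its first $\lfloor|I|/2\rfloor$ elements $I'$ and the remainder $I''$. Call the intervals that are split *nodes*. Write

$$N_I=|S\cap I|,\qquad Z_I=|S\cap I'|,\qquad W_I=Z_I-\frac{|I'|}{|I|}N_I,\qquad\mu_I=p|I|.$$

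Given $N_I=N$, the variable $Z_I$ is hypergeometric, with variance

$$v_I(N)=\frac{N(|I|-N)\,|I'||I''|}{|I|^2(|I|-1)}\ge\frac29\cdot\frac{N(|I|-N)}{|I|}.\tag{6}$$

Give each node an independent uniform variable $u_I\in(0,1)$. Working down from the root, let $Z_I$ be the $u_I$-quantile of its distribution given $N_I$. This generates a uniform $S$, so we may regard $g$ as a function of $u$.

**Lemma A.4.** *The function $g$ is nonincreasing in each $u_I$.*

*Proof.* Adding a random element to a uniform $N$-subset of $I$ raises the count in $I'$ by zero or one. Hence each quantile of $Z_I$ also rises by zero or one when $N_I$ rises by one.

With $u$ fixed, raising the count of an interval by one therefore raises the count of exactly one child by one. By induction, it adds exactly one task to $S$. Consequently, raising $Z_I$ by one with $N_I$ fixed replaces a task of $I''$ by a task of $I'$. This cannot increase $g$. □

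Let $\operatorname{Inf}(I)$ be the expected absolute change in $g$ when $u_I$ is resampled. At depth $h$, put $\ell_h=k/2^h$ and $\mu_h=\alpha/2^h$. Nodes occur at this depth only if $\ell_h>1$. In that case the depth consists of $2^h$ intervals of length $\lfloor\ell_h\rfloor$ or $\lceil\ell_h\rceil$, and these lengths lie in $[\ell_h/2,2\ell_h]$. For a node at depth $h$, let

$$y_I=\sqrt{\ell_h}\,(\theta_{\max I}-\theta_{\min I}).$$

**Lemma A.5.** *A node at depth $h$ satisfies $\operatorname{Inf}(I)\lesssim\min\{\sqrt{\mu_h}\,y_I,\ y_I+e^{-\mu_h/24}\}$.*

*Proof.* Let $Z,Z'$ be independent copies of a hypergeometric variable with variance $v$. We first show that every nonincreasing $\phi$ satisfies

$$\mathbb E|\phi(Z)-\phi(Z')|\lesssim\frac{-\operatorname{Cov}(\phi(Z),Z)}{\sqrt{1+v}}.\tag{7}$$

Both sides are additive over nonnegative combinations of nonincreasing functions. So it suffices to consider $\phi=\mathbf 1\{Z\le t\}$, with $q=\Pr[Z\le t]\in(0,1)$. The left side is then $2q(1-q)$. The negative covariance is $q(1-q)\Delta$, where

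$$\Delta=\mathbb E[Z\mid Z>t]-\mathbb E[Z\mid Z\le t].$$

We have $\Delta\ge1$ because $Z$ is an integer. Also, by Hölder's inequality and the fourth moment bound,

$$\Delta\ge\mathbb E|Z-t|\ge\tfrac12\mathbb E|Z-\mathbb EZ|\ge\frac{v}{2\sqrt{1+3v}}.$$

This proves (7).

Now let $\phi_N(z)=\mathbb E[g\mid N_I=N,Z_I=z]$. The count $N_I$ does not depend on $u_I$, and $g$ depends on $u_I$ only through $Z_I$. By Lemma A.4, $\phi_N$ is nonincreasing, and the direction of the change in $g$ is determined by that of $Z_I$. Hence

$$\operatorname{Inf}(I)=\mathbb E|\phi_{N_I}(Z_I)-\phi_{N_I}(Z_I')|,$$

where $Z'_I$ is an independent copy of $Z_I$ given $N_I$.

The negative conditional covariances in (7) are nonnegative, and their expectation is

$$-\mathbb E[gW_I]=\frac{|I'||I''|}{|I|}\sqrt p\,\big(\bar\theta_{I''}-\bar\theta_{I'}\big)\lesssim\sqrt{\mu_h}\,y_I,$$

where the bars denote averages. This gives the first bound.

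If $|N_I-\mu_I|\le\mu_I/2$, then (6) and $p\le1/2$ give $v_I(N_I)\ge\mu_I/36$. The complementary event has probability at most $2e^{-\mu_I/12}\le2e^{-\mu_h/24}$. Applying (7) on the first event and the bound 1 on the second gives the second bound. □

The *index* of an interval is its position among the intervals of its depth, counted from the nearer end and starting at 1. Set

$$J=\lceil(L/\varepsilon)^8\rceil,\qquad h_*=\lceil\log_2(\alpha/\varepsilon)\rceil.$$

Let $\mathcal K$ be the set of nodes with depth at most $h_*$ and index at most $J$. Since $h_*+1\le2L/\varepsilon$, we have $|\mathcal K|\le J^2$.

**Lemma A.6.** *We have $\sum_I\operatorname{Inf}(I)\lesssim\sqrt L$ and $\sum_{I\notin\mathcal K}\operatorname{Inf}(I)\lesssim\varepsilon$.*

*Proof.* Fix a depth $h$. By (5), the values $y_I$ at this depth sum to at most $\sqrt{\ell_hp}=\sqrt{\mu_h}$. Lemma A.5 gives

$$\sum_{I\text{ at depth }h}\operatorname{Inf}(I)\lesssim\mu_h.\tag{8}$$

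Also by (5), $\theta_{k+1-i}-\theta_i\le1/\sqrt i$. Nodes of index greater than $j$ lie in an interval $[i,k+1-i]$ with $i\ge j\ell_h/2$. So their values $y_I$ have sum

$$Y_{h,j}\le\sqrt{2/j}.$$

There are at most $2j$ nodes with index in $(j,2j]$. By Hölder's inequality, the sum of $y_I^{3/4}$ over them is $O(j^{1/4}j^{-3/8})$. Summing over dyadic ranges, the sum of $y_I^{3/4}$ over all indices above $j$ is $O(j^{-1/8})$.

Lemma A.5 and the inequality $\min\{s,t\}\le s^{3/4}t^{1/4}$ give

$$\operatorname{Inf}(I)\lesssim y_I+\beta_hy_I^{3/4},\qquad\beta_h=\mu_h^{3/8}e^{-\mu_h/96}.$$

The $\mu_h$ form a geometric sequence, so $\sum_h\beta_h\lesssim1$. We have shown that

$$\sum_{I\text{ at depth }h,\ \text{index}>j}\operatorname{Inf}(I)\lesssim Y_{h,j}+\beta_hj^{-1/8}.\tag{9}$$

Use (8) for $h>h_*$, and (9) with $j=J$ for the other depths. The total influence outside $\mathcal K$ is then at most a constant times

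$$\varepsilon+(h_*+1)J^{-1/2}+J^{-1/8}\lesssim\varepsilon.$$

For the first claim, (8) shows that the depths with $\mu_h\le1$ contribute $O(1)$. At most $L$ depths remain. We treat their nodes in two parts.

*Index 1.* Monotonicity gives $\operatorname{Inf}(I)=-4\operatorname{Cov}(g,u_I)$. The functions $\sqrt{12}(u_I-1/2)$ are orthonormal, so $\sum_I\operatorname{Inf}(I)^2\le1/3$ by Bessel's inequality. There are at most $2L$ such nodes, and they contribute $O(\sqrt L)$.

*Larger index.* These nodes lie in $[i_h,k+1-i_h]$, where $i_h=\lfloor\ell_h\rfloor+1$. Let $\theta^+$ and $\theta^-$ be the positive and negative parts of $\theta$. At each depth that has such nodes,

$$Y_{h,1}\le\sqrt{\ell_h}\,\big(\theta^+_{k+1-i_h}+\theta^-_{i_h}\big).$$

Since $\theta^-_i$ is nonincreasing in $i$,

$$\sum_h\ell_h(\theta^-_{i_h})^2\le2\sum_h\int_{\ell_h/2}^{\ell_h}(\theta^-_{\lceil t\rceil})^2\,dt\le2\|\theta\|^2.$$

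The positive parts are handled symmetrically. Thus $\sum_hY_{h,1}^2\lesssim1$. By (9) and Cauchy–Schwarz, these nodes also contribute $O(\sqrt L)$. □

*Proof of Theorem 2.2.* The proof has three steps.

*Step 1: a low-degree approximation.* Divide $(0,1)$ into $Q=J^3$ equal cells. For $I\in\mathcal K$, let $\xi_I$ be the cell containing $u_I$. Put $\Gamma(\xi)=\mathbb E[g\mid\xi]\in[0,1]$.

By monotonicity, resampling $u_I$ within its cell changes $g$ by at most $1/Q$ in expectation. Resampling all variables one at a time, conditionally on $\xi$, gives

$$\mathbb E(g-\Gamma(\xi))^2\le\mathbb E|g-\Gamma(\xi)|\le\frac{|\mathcal K|}{Q}+\sum_{I\notin\mathcal K}\operatorname{Inf}(I)\lesssim\varepsilon.\tag{10}$$

Write the orthogonal Hoeffding decomposition as

$$\Gamma=\sum_{T\subseteq\mathcal K}\Gamma_T,\qquad\Gamma_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\mathbb E[\Gamma\mid\xi_U].$$

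The sum $\sum_{T\ni I}\|\Gamma_T\|^2$ is half the mean squared change in $\Gamma$ when $\xi_I$ is resampled. By Jensen's inequality, it is at most $\operatorname{Inf}(I)/2$. Let $d=\lceil\sqrt L/\varepsilon\rceil$ and $\Gamma'=\sum_{|T|\le d}\Gamma_T$. Lemma A.6 gives

$$\mathbb E(\Gamma(\xi)-\Gamma'(\xi))^2\le\frac1d\sum_I\operatorname{Inf}(I)\lesssim\varepsilon.\tag{11}$$

The function $\Gamma'$ is a linear combination of products of at most $d$ indicators $\mathbf 1\{\xi_I=q\}$, taken at distinct nodes. Since $|\Gamma_T|\le2^{|T|}$, the absolute values of the coefficients sum to at most

$$D=(1+2|\mathcal K|Q)^d\le J^{6d}.$$

*Step 2: replacing quantiles by linear forms.* Set $\mu_*=J^{18}$ and $\eta=J^{-6}$. Call $I\in\mathcal K$ *large* if $\mu_I\ge\mu_*$, and *small* otherwise. Take independent standard normal variables $\gamma_I$. For large $I$, define

$$\tilde W_I=\frac{W_I}{\sqrt{v_I(\mu_I)}}+\eta\gamma_I,$$

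and let $\tilde\xi_I$ be the cell containing $\Phi(\tilde W_I)$. By (6), $v_I(\mu_I)\ge\mu_I/9$. For small $I$, put $\tilde\xi_I=\xi_I$.

Let $\mathcal G$ be the event that:

- every large node has $|N_I-\mu_I|\le\mu_I^{2/3}$ and $|\tilde W_I|\le\mu_*$;
- every small node has $N_I\le2\mu_*$.

We have $|W_I|\le|Z_I-\mathbb EZ_I|+|N_I-\mu_I|$. Bernstein's inequality and the Gaussian tail bound therefore give $\Pr[\mathcal G^c]\lesssim J^2e^{-cJ^6}$. Since $d\le J$,

$$(1+D)^2\Pr[\mathcal G^c]\lesssim1/J\le\varepsilon.\tag{12}$$

Consider a large node and a count $N$ with $|N-\mu_I|\le\mu_I^{2/3}$. Formula (6) gives $v_I(N)/v_I(\mu_I)=1+O(\eta)$. By the Berry–Esseen theorem, the distribution function of $W_I/\sqrt{v_I(\mu_I)}$ given $N_I=N$ is within $O(\eta)$ of $\Phi$. The variable $u_I$ lies between the left and right limits of this distribution function at the realized value. Hence, on $\mathcal G$,

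$$|\Phi(\tilde W_I)-u_I|\le C\eta(1+|\gamma_I|).\tag{13}$$

This has two consequences. First, on $\mathcal G$, the cells $\tilde\xi_I$ and $\xi_I$ can differ only if $u_I$ is within the distance in (13) of a cell boundary. So

$$\Pr[\mathcal G,\ \tilde\xi\ne\xi]\lesssim|\mathcal K|Q\eta\le1/J.\tag{14}$$

Second, on $\mathcal G$, the event $\tilde\xi=q$ requires each $u_I$ to be within that distance of the cell $q_I$. These requirements are independent across nodes. So for every vector $q$,

$$\Pr[\mathcal G,\ \tilde\xi=q]\le(1/Q+C\eta)^{|\mathcal K|}\lesssim Q^{-|\mathcal K|}=\Pr[\xi=q].\tag{15}$$

Write $g-\Gamma'(\tilde\xi)$ as the sum of $g-\Gamma(\xi)$, $\Gamma(\xi)-\Gamma(\tilde\xi)$ and $\Gamma(\tilde\xi)-\Gamma'(\tilde\xi)$. Bound the first term by (10), the second by (14), and the third by (11) and (15). This gives

$$\mathbb E\big[(g-\Gamma'(\tilde\xi))^2\,\mathbf 1_{\mathcal G}\big]\lesssim\varepsilon.$$

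In the expansion of $\Gamma'(\tilde\xi)$, multiply each indicator at a large node by $\mathbf 1\{|\tilde W_I|\le\mu_*\}$, and each indicator at a small node by $\mathbf 1\{N_I\le2\mu_*\}$. Call the result $\Gamma''$. It equals $\Gamma'(\tilde\xi)$ on $\mathcal G$, and $|\Gamma''|\le D$ everywhere. Define

$$g'(S)=\mathbb E[\Gamma''\mid S].$$

By (12) and Jensen's inequality, $\|g-g'\|^2\lesssim\varepsilon$.

*Step 3: the Barron norm.* Conditioning on $S$ confines each $u_I$ to an interval. The pairs $(u_I,\gamma_I)$ therefore remain independent across nodes. So $g'$ is a linear combination, with total weight at most $D$, of products of at most $d$ factors. Each factor is the conditional expectation of one truncated indicator.

At a small node, the factor is a $[0,1]$-valued function of $(N_I,Z_I)$ supported on at most $(2\mu_*+1)^2$ points. As in (4), the indicator of a given value of $N_I$ or $Z_I$ has Barron norm at most $1+\pi\sqrt{\mu_*}$. The factor therefore has norm $O(\mu_*^3)$.

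At a large node, the factor is $\phi\big(W_I/\sqrt{v_I(\mu_I)}\big)$, where $\phi$ is the indicator of a subinterval of $[-\mu_*,\mu_*]$ convolved with a Gaussian of variance $\eta^2$. Its Fourier transform satisfies $|\hat\phi(t)|\le2\mu_*e^{-\eta^2t^2/2}$. The argument of $\phi$ has the form $\sum_{j\in S}a_j$, with $\omega(a)\le\sqrt{\mu_I/v_I(\mu_I)}\le3$. By Fourier inversion, the factor has norm $O(\mu_*/\eta^2)$.

Submultiplicativity now gives

$$\|g'\|_{\mathcal B}\le D\,(CJ^{54})^d=\exp(O(d\log J)),$$

which is the stated bound. □

*Proof of Theorem 2.3.* Let $g=\sum_lc_lg_l\in\mathcal R_V$. As before, we may assume $\|f-g\|\le1$. Apply Theorem 2.2 to each $g_l$ with accuracy $(\varepsilon/V)^2$, and put $g'=\sum_lc_lg'_l$. The triangle inequality gives $\|g-g'\|\lesssim\varepsilon$ and

$$\|g'\|_{\mathcal B}\le B:=V\exp\Big(\frac{CV^2\sqrt L}{\varepsilon^2}\log\frac{LV}\varepsilon\Big).$$

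Thus $\|f-g'\|^2\le\|f-g\|^2+O(\varepsilon)$. Apply Theorem 2.1 with this $B$, which does not depend on $g$, and rescale $\varepsilon$. □

## A.3 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* For a set $A$ of size $\lfloor k/2\rfloor$, let $X_A$ be $|S\cap A|$ standardized to mean zero and variance one. The variance of $|S\cap A|$ is at least $\alpha/9$, so $\mathbb EX_A^4\le12$.

Let $\delta=32\sqrt\varepsilon\le1/5$. Give the runs Bernoulli outcomes with mean

$$f_A=\tfrac12+\delta\,\phi(X_A).$$

For $\phi(t)=\sin(t/2)$, the linear form in $X_A/2$ has $\omega\le1.1$, so $\|f_A\|_{\mathcal B}\le1$. For $\phi(t)=\operatorname{sign}(t)$, the function $f_A$ is rankable. In both cases, the fourth moment bound gives $b:=\mathbb E[X_A\phi(X_A)]\ge1/4$.

Choosing sets at random and applying the Chernoff bound yields $e^{ck}$ sets $A$ whose variables $X_A$ have pairwise correlations $\rho\le1/2$. By symmetry, $\mathbb E[X_A\mid X_{A'}]=\rho X_{A'}$. Hence

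$$\|f_A-f_{A'}\|\ge\langle f_A-f_{A'},X_A\rangle=\delta b(1-\rho)\ge\delta/8.$$

Draw $A$ uniformly from this family. Whatever subset is queried, the outcome has Kullback–Leibler divergence at most $4\delta^2$ from a fair coin. By the chain rule, $n$ adaptive runs carry at most $4n\delta^2$ nats of information about $A$.

If $n\le c'k/\delta^2$ for a small enough constant $c'$, Fano's inequality gives $\|\hat f-f_A\|\ge\delta/16$ with probability at least $1/2$. The expected squared error is then at least $\delta^2/512=2\varepsilon$. □

*Proof of Proposition 3.2.* Let $A$ be the support of the unknown parity. By padding, assume $k$ is even. Keep the examples of Hamming weight $\alpha=k/2$, which occur with probability at least $c/\sqrt k$. They are runs on independent uniform subsets, with

$$f(S)=\tfrac12-\tfrac14(-1)^{|S\cap A|},\qquad\|f\|_{\mathcal B}\lesssim\sqrt k.$$

Run the assumed algorithm with $B=C\sqrt k$ and $\varepsilon=k^{-2}$. Thresholding $\hat f$ at $1/2$ predicts the parity of a uniform subset with error probability $O(k^{-2})$.

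For each $j>1$, draw a uniform subset that contains task 1 but not task $j$. Compare its predicted parity with the prediction after replacing 1 by $j$. Both subsets have density at most 4 relative to the uniform distribution. With probability $1-O(1/k)$, all these predictions are correct, and they determine $A$ up to complement. Fresh examples distinguish the two remaining candidates. □
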